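\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,allcolors=black]{hyperref}
\setlist[enumerate]{label=(\roman*)}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\xth}{\widehat{x}^{\,\theta}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
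\DeclareMathOperator*{\argmin}{arg\,min}

\title[State dimension of risk averse Kalman filters]{Sharp state dimension bounds for risk averse deterministic Kalman filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Risk averse deterministic Kalman filters estimate the state of an $n$-dimensional linear system with $N$ candidate models by minimizing the entropic risk or the maximum of $N$ energies. A bank of Kalman filters computes them with $N(n+1)-1$ states. For controllable and observable models satisfying a non-domination and a minimality condition we show that not one of these states can be saved on an infinite horizon. For every positive risk aversion, each continuous recursive filter with fewer states has a worst case asymptotic deviation from the estimator of at least a quarter of the diameter of the bank. Up to a conditioning factor, a single Kalman filter does as well. The conditions hold for harmonic oscillators with uncertain spring constant and measured velocity. For bounded outputs and models from a fixed compact set we further show that, whatever $N$ is, accuracy $\varepsilon$ on a horizon $T$ is reached with $O(\log(T/\varepsilon))$ states, and in the risk neutral case with $O(\log(1/\varepsilon))$ states for all time. An example shows that at fixed accuracy and fixed positive risk aversion the order $\min\{N,\log T\}$ is sharp.
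\end{abstract}

\maketitle

\section{Introduction}

We study the memory needed for risk averse state estimation in uncertain linear systems
\begin{equation*}
\begin{aligned}
\dot x(t)&=A_\sigma x(t)+Bv(t),\qquad x(0)=x_0+\eta,\\
y(t)&=Cx(t)+\mu(t).
\end{aligned}
\end{equation*}
Here $x(t)\in\R^n$ is the state, $y(t)\in\R^r$ is the measured output, $v$, $\eta$, $\mu$ are deterministic disturbances, and the parameter $\sigma$ takes one of $N$ values.

For a known parameter, the Kalman-Bucy filter \cite{KB61} returns the state that explains the output with the least disturbance energy \cite{Mor68,Wil04}. For an unknown one, Kunisch and Schr\"oder proposed to minimize the mean of the $N$ energies \cite{KS25a} and, subsequently, their entropic risk with risk aversion $\theta>0$ or their maximum \cite{KS25b}. The resulting estimators $\xth$, $\theta\in[0,\infty]$, are computed by running all $N$ Kalman filters and accumulating their residuals. Only differences of residuals matter, so this takes $N(n+1)-1$ states. There are reasons to hope for far fewer. At each time the worst case estimator is determined by at most $n+1$ members of the bank \cite[Thm.~3.6]{KS25b}, and the Kalman filters of a finely sampled family are nearly linearly dependent.

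Our main result, Theorem~\ref{thm:main}, shows that no saving is possible for a large class of families. We consider controllable and observable models, outputs bounded by one, and arbitrary nonlinear, time-varying recursive filters whose state depends continuously on the output. We assume that no mixture of the models dominates another one in the frequency domain, and that the bank satisfies a minimality condition. Then for every $\theta>0$ the best worst case asymptotic deviation $\mathcal E^\theta_d$ from $\xth$ that can be achieved with $d$ states satisfies
\begin{equation*}
\tfrac14 D\le \mathcal E_d^\theta\le\sqrt\kappa\,D\quad\text{for } n\le d<N(n+1)-1,
\qquad
\mathcal E_d^\theta=0\quad\text{for } d\ge N(n+1)-1 .
\end{equation*}
Here $D$ is the largest distance between two steady state filters of the bank and $\kappa$ is a condition number of their covariances. The upper bound is achieved by any single Kalman filter and is a time-uniform counterpart of the error estimate \cite[Prop.~5.3]{KS25b}. Thus all further states but the last improve on that estimate by at most the factor $4\sqrt\kappa$. The two assumptions are stable under perturbations, and they hold for every finite family of harmonic oscillators with uncertain spring constant and measured velocity.

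The obstruction requires both risk aversion and a long horizon. Put $\vartheta=\min\{\theta,1\}$. For models from a fixed compact set, Theorem~\ref{thm:upper} provides a filter with $O(\log((2+\vartheta T)/\varepsilon))$ states and accuracy $\varepsilon$ on $[0,T]$, independently of $N$. In the risk neutral case the horizon plays no role. For a rotation with uncertain frequency, even $N$, and $T\ge1$, Theorem~\ref{thm:log} shows that accuracy $1/50$ takes exactly the order of $\min\{N,\log(2+\vartheta T)\}$ states.

Let us place these results in the literature. Banks of Kalman filters go back to Magill \cite{Mag65} and Lainiotis \cite{Lai76}. Deterministic minimax versions and their performance limits are studied in \cite{KR21,Kje23}, without a constraint on memory. If the estimators of a bank are designed with common poles, then they can share their state \cite{Mor96}, but the poles of Kalman filters are dictated by the models. Classical obstructions to finite-dimensional filtering \cite{HMS83}, and the related study of linear systems with unknown parameters \cite{KMH83}, concern exact realizations. Such obstructions do not exclude good approximations, which exist in great generality for operators with fading memory \cite{BC85}. Among recent memory bounds, \cite{RAH26} limits predictors built from fixed linear filters, and \cite{FM26} finds that generating $T$ symbols of a known hidden Markov source can cost order $\log T$ bits more than prediction. We are not aware of an earlier lower bound on the state dimension needed to approximate the estimators of \cite{KS25b}.

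Two of our tools are classical. Distinguishing two pasts by a common continuation is Nerode's idea \cite{Ner58}, and the use of the Borsuk-Ulam theorem against continuous encoders follows DeVore, Howard, and Micchelli \cite{DHM89}. One application of that theorem yields two outputs which a small filter confuses, but their energies may differ by very little. The point of our proof is that the energies never forget. The confusion can be repeated, with signs chosen so that the discrepancies add up, until a common continuation makes $\xth$ follow two distant members of the bank.

\section{The Kalman filter bank}

We fix $B\in\R^{n,m}$, $C\in\R^{r,n}$, $x_0\in\R^n$, and a compact set $\mathcal K$ of models $(A,\Gamma,R,Q)$. Throughout, the weights $\Gamma$, $R$, $Q$ of each model are symmetric positive definite, $(A,B)$ is controllable, and $(A,C)$ is observable. A \emph{family} consists of $N\ge2$ models $(A_k,\Gamma_k,R_k,Q_k)\in\mathcal K$. Unless stated otherwise, $c$ and $\nu$ are positive constants that depend only on $\mathcal K,B,C,x_0$, and hence not on $N$. They may change from line to line.

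Let $\Y$ be the set of piecewise continuous, right continuous $y\colon[0,\infty)\to\R^r$ with $\|y(t)\|\le1$ for all $t$. Each of them is an output of each model for suitable bounded disturbances. By $\Y_s$ we denote the elements of $\Y$ that vanish on $[s,\infty)$, and $\tau_su$ is the function $u$ delayed by $s$ and extended by zero. Thus for $y\in\Y_s$ the output $y+\tau_su$ is $y$ followed by $u$. Dependence on the output is indicated by square brackets where needed.

\subsection{The risk averse estimators}
The Kalman filter of the $k$-th model is given by
\begin{equation}\label{eq:KF}
\begin{aligned}
\dot{\xh}_k&=A_k\xh_k+\Pi_kC^\top Q_k^{-1}(y-C\xh_k),&\xh_k(0)&=x_0,\\
\dot\Pi_k&=A_k\Pi_k+\Pi_kA_k^\top-\Pi_kC^\top Q_k^{-1}C\Pi_k+BR_kB^\top,\quad&\Pi_k(0)&=\Gamma_k .
\end{aligned}
\end{equation}
With $P_k=\Pi_k^{-1}$ and $\|x\|_P^2=x^\top Px$, the least energy with which this model explains the output and arrives at $x$ at time $t$ is
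\begin{equation*}
\V_k(t,x)=\|x-\xh_k(t)\|_{P_k(t)}^2+r_k(t),\qquad r_k(t)=\int_0^t\|y-C\xh_k\|^2_{Q_k^{-1}}\dd s,
\end{equation*}
see \cite[(3.4)]{KS25b}. For $v\in\R^N$ and $0<\theta<\infty$ let $\rho_\theta(v)=\theta^{-1}\log(N^{-1}\sum_ke^{\theta v_k})$, and let $\rho_0(v)$ and $\rho_\infty(v)$ be the mean and the maximum of the entries. The estimators of \cite{KS25b} are
\begin{equation*}
\xth(t)=\argmin_{x\in\R^n}\rho_\theta\big(\V_1(t,x),\dots,\V_N(t,x)\big),\qquad\theta\in[0,\infty].
\end{equation*}
The minimizer is unique, and by \cite[Prop.~3.1, Thm.~3.6, Lem.~3.11]{KS25b} it satisfies the first order condition
\begin{equation}\label{eq:opt}
\sum_{k=1}^N\alpha_kP_k(t)\big(\xth(t)-\xh_k(t)\big)=0
\end{equation}
with a probability vector $\alpha$. For $\theta<\infty$ the weight $\alpha_k$ is proportional to $\exp(\theta\V_k(t,\xth(t)))$. For $\theta=\infty$ it vanishes unless $k$ maximizes $\V_k(t,\xth(t))$.

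Let $\kappa(t)$ be the ratio of the largest to the smallest among all eigenvalues of $P_1(t),\dots,P_N(t)$. If $\sum_k\alpha_k\|\xh_k-x\|_{P_k}^2$ is expanded around $\xth$, the mixed term vanishes by \eqref{eq:opt}. Hence
\begin{equation}\label{eq:hull}
\|\xth(t)-x\|^2\le\kappa(t)\sum_{k=1}^N\alpha_k\|\xh_k(t)-x\|^2\qquad\text{for all }x\in\R^n .
\end{equation}

\subsection{The steady state formulation}
By controllability and observability, the Riccati equation in \eqref{eq:KF} has a unique positive definite equilibrium $\bar\Pi_k$, and with $L_k=\bar\Pi_kC^\top Q_k^{-1}$ the matrix $F_k=A_k-L_kC$ has all eigenvalues in the open left half plane \cite{LR95}. We define $W_k$ and $H_k$ by
\begin{equation}\label{eq:lyap}
F_k^\top W_k+W_kF_k+C^\top Q_k^{-1}C=0,\qquad H_k=C^\top Q_k^{-1}-W_kL_k,
\end{equation}
and introduce
\begin{equation}\label{eq:zbq}
\begin{gathered}
z_k(t)=\int_0^te^{F_k(t-s)}L_ky(s)\dd s,\qquad
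\beta_k(t)=\int_0^te^{F_k^\top s}H_ky(s)\dd s,\\
q_k(t)=\int_0^t\Big(\|y\|^2_{Q_k^{-1}}-2y^\top H_k^\top z_k\Big)\dd s .
\end{gathered}
\end{equation}
These quantities determine the energies. The following lemma is proved in Appendix~\ref{app:steady}.

\begin{lemma}\label{lem:steady}
For all $k$, $t\ge0$, $y\in\Y$, and $\theta\in[0,\infty]$ the following holds.
\begin{enumerate}
\item We have $\|e^{F_kt}\|\le ce^{-\nu t}$, $\|L_k\|+\|H_k\|\le c$, and $c^{-1}I\le P_k(t)\le cI$. Moreover $\Pi_k(t)\to\bar\Pi_k$ as $t\to\infty$.
\item Both $\xh_k(t)$ and $r_k(t)-q_k(t)$ are polynomials of degree at most two in $(z_k(t),\beta_k(t))$. Their coefficients do not depend on $y$ and are bounded by $c$.
\item We have $\|\xh_k(t)-z_k(t)\|\le ce^{-\nu t}$ and $|\V_k(t,\xth(t))-q_k(t)|\le c$.
\end{enumerate}
\end{lemma}

For $y\in\Y_s$ the value $q_k(t)$ is the same for all $t\ge s$. We denote it by $q_k[y]$ and set $q[y]=(q_1[y],\dots,q_N[y])$. Then $q_k[y]=\langle y,\M_ky\rangle_{L^2}$ with the symmetric convolution operator
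\begin{equation}\label{eq:M}
(\M_ky)(t)=Q_k^{-1}y(t)-\int_0^tH_k^\top e^{F_k(t-s)}L_ky(s)\dd s-\int_t^\infty L_k^\top e^{F_k^\top(s-t)}H_ky(s)\dd s .
\end{equation}
The form $q_k$ is invariant under delays and its kernel decays exponentially. Therefore, for $y\in\Y_s$, $u\in\Y_\ell$, and $s'\ge s$,
\begin{equation}\label{eq:add}
\big|q_k[y+\tau_{s'}u]-q_k[y]-q_k[u]\big|\le ce^{-\nu(s'-s)},\qquad |q_k[u]|\le c\ell .
\end{equation}
The symbol of $\M_k$ is the Hermitian matrix
\begin{equation*}
G_k(\xi)=Q_k^{-1}-\Phi_k(i\xi)-\Phi_k(i\xi)^*,\qquad\text{where }\Phi_k(s)=H_k^\top(sI-F_k)^{-1}L_k .
\end{equation*}
It can be read off from the model, since it is the inverse of the spectral density of the output:
\begin{equation}\label{eq:density}
G_k(\xi)^{-1}=Q_k+C(i\xi I-A_k)^{-1}BR_kB^\top(-i\xi I-A_k^\top)^{-1}C^\top
\end{equation}
whenever $i\xi$ is not an eigenvalue of $A_k$. This classical factorization is also verified in Appendix~\ref{app:steady}.

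\section{Recursive filters}

We now specify the algorithms that compete with the bank.

\begin{definition}\label{def:filter}
A \emph{recursive filter} consists of a set $\mathcal W$ and maps $w_t\colon\Y\to\mathcal W$ and $h_t\colon\mathcal W\to\R^n$, $t\ge0$, such that $w_0$ is constant and, for $0\le s\le t$,
\begin{equation}\label{eq:state}
w_s[y]=w_s[y']\ \text{ and }\ y=y'\text{ on }[s,t)\qquad\Longrightarrow\qquad w_t[y]=w_t[y'] .
\end{equation}
Its estimate is $\widetilde x[y](t)=h_t(w_t[y])$. We call it a \emph{filter with $d$ states} if $\mathcal W=\R^d$ and each $w_t$ is continuous with respect to uniform convergence.
\end{definition}

Taking $s=0$ in \eqref{eq:state} shows that $w_t[y]$ depends only on the restriction of $y$ to $[0,t)$. The definition covers every equation $\dot w=f(t,w,y)$ in $\R^d$ with fixed initial value and global solutions, where $f$ is continuous and locally Lipschitz in $w$. No regularity is asked of $h_t$. Quantities that do not depend on $y$, such as $\Pi_k(t)$, are free of charge. Some condition like continuity is needed for $d$ to be meaningful, since otherwise one real number can encode many. Discontinuous algorithms are treated in Corollary~\ref{cor:bits}.

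We measure the quality of approximation by
\begin{equation*}
\mathcal E_d^\theta=\inf\ \sup_{y\in\Y}\ \limsup_{t\to\infty}\big\|\widetilde x[y](t)-\xth[y](t)\big\|,
\end{equation*}
where the infimum is over all filters with $d$ states. Further, $d_\theta(\varepsilon,T)$ denotes the least number of states of a filter with $\|\widetilde x[y](t)-\xth[y](t)\|\le\varepsilon$ for all $y\in\Y$ and $t\le T$. The natural scale of the error is the \emph{diameter} of the bank,
\begin{equation*}
D=\max_{j,k}D_{jk},\qquad D_{jk}=\sup_{y\in\Y,\ t\ge0}\big\|z_j[y](t)-z_k[y](t)\big\| .
\end{equation*}
Finally we set $\kappa=\lim_{t\to\infty}\kappa(t)$ and $d_*=N(n+1)-1$.

\begin{proposition}\label{prop:easy}
Let $\theta\in[0,\infty]$. There is a filter with $d_*$ states whose estimate equals $\xth$. Moreover $\mathcal E_d^\theta\le\sqrt\kappa\,D$ for all $d\ge n$.
\end{proposition}

\begin{proof}
The vector $(\xh_1,\dots,\xh_N,r_2-r_1,\dots,r_N-r_1)$ solves a differential equation of the above type. It determines $\xth$, because subtracting the same number from all energies does not change the minimizer. For the second claim take $\widetilde x=\xh_1$, and use \eqref{eq:hull} with $x=\xh_1(t)$ together with Lemma~\ref{lem:steady}(iii).
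\end{proof}

\section{The lower bound on an infinite horizon}\label{sec:lower}

In this section the family is fixed and constants may depend on it. Let $\one=(1,\dots,1)\in\R^N$, and let $|v|_\circ$ be the Euclidean norm of the projection of $v\in\R^N$ onto $\one^\perp$. For $\lambda\in\R^N$ we write $G_\lambda=\sum_k\lambda_kG_k$ and $\M_\lambda=\sum_k\lambda_k\M_k$. We use two assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item \emph{Non-domination.} For every nonzero $\lambda\in\one^\perp$ there is $\xi>0$ such that $G_\lambda(\xi)$ has a negative eigenvalue.
\item \emph{Minimality.} The pairs $(F_k,L_k)$ and $(F_k^\top,H_k)$ are controllable, and the spectra of $F_1,\dots,F_N$ are pairwise disjoint.
\end{enumerate}
The first says that no mixture of models is charged at least as much energy as a different mixture at every frequency. The second says that each $\Phi_k$ has McMillan degree $n$ and that no two of them share a pole. It implies $D>0$. Both persist under small perturbations of the models, the first by compactness of the unit sphere of $\one^\perp$.

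\subsection{Steering the energies}
We first show that the output can produce any vector of energy differences, up to a bounded error.

\begin{lemma}\label{lem:steer}
Assume \textup{(A1)}. For every $v\in\R^N$ there are $\ell\le c|v|_\circ$ and $u\in\Y_\ell$ with $|q[u]-v|_\circ\le c$.
\end{lemma}

\begin{proof}
For $\xi>0$ and a unit vector $\zeta\in\mathbb C^r$ put $g(\xi,\zeta)=(\zeta^*G_k(\xi)\zeta)_{k=1}^N$. Let $u(t)=\re(\zeta e^{i\xi t})$ on $[0,\ell)$ and $u=0$ afterwards. Evaluating the integrals in \eqref{eq:M} gives, for $0\le t<\ell$,
\begin{equation}\label{eq:sin}
(\M_ku)(t)=\re\big(G_k(\xi)\zeta e^{i\xi t}\big)+H_k^\top e^{F_kt}\zeta_k'+L_k^\top e^{F_k^\top(\ell-t)}\zeta_k''
\end{equation}
with vectors $\zeta_k',\zeta_k''\in\R^n$ that are bounded independently of $\ell$. Consequently $q[u]-\frac\ell2g(\xi,\zeta)$ is bounded independently of $\ell$.

By (A1), the projections of the vectors $g(\xi,\zeta)$ onto $\one^\perp$ are not contained in any closed half space of $\one^\perp$ with the origin on its boundary. The convex cone they generate is therefore all of $\one^\perp$. We express a basis of $\one^\perp$ and its negative through them and obtain a fixed finite list $g_1,g_2,\dots$ with the following property: for every $v$ there are $\ell_j\ge0$ with $\sum_j\ell_j\le c|v|_\circ$ and $|v-\frac12\sum_j\ell_jg_j|_\circ=0$. Concatenate the corresponding sinusoids with durations $\ell_j$. Their number is fixed, so the claim follows from \eqref{eq:add}.
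\end{proof}

Next, any large discrepancy between two vectors of energies can be made visible in the estimator. This is the only step that uses $\theta>0$.

\begin{lemma}\label{lem:separate}
Assume \textup{(A1)}, and let $\theta\in(0,\infty]$ and $\delta>0$. There is $K>0$ such that for all $s\ge0$ and $y,y'\in\Y_s$ with $|q[y]-q[y']|_\circ\ge K$ there are $\ell\ge1$ and $u\in\Y_\ell$ with
\begin{equation*}
\big\|\xth[y+\tau_su](s+\ell)-\xth[y'+\tau_su](s+\ell)\big\|\ge\tfrac12D-\delta .
\end{equation*}
\end{lemma}

\begin{proof}
Choose $\ell_0\ge1$ and, for each pair of indices $a,b$, a probing output $p_{ab}\in\Y_{\ell_0}$ with
\begin{equation}\label{eq:probe}
\|z_a[p_{ab}](\ell_0)-z_b[p_{ab}](\ell_0)\|\ge D_{ab}-\delta/5 .
\end{equation}
Delaying the probes makes $\ell_0$ as large as we like. By Lemma~\ref{lem:steady} we may thus assume that, whatever precedes a probe $p$, at its end each $\xh_k$ lies within $\delta/5$ of $z_k[p](\ell_0)$.

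Put $\Delta=q[y]-q[y']$ and $\Omega=\max_k\Delta_k-\min_k\Delta_k\ge K/\sqrt N$. Join two indices $j,k$ by an edge if $D_{jk}\ge D/2$. By the triangle inequality, every index is joined to one of the two members of a fixed pair at distance $D$. Hence any two indices are connected by a path of at most three edges. A path from a largest to a smallest entry of $\Delta$ then contains an edge $(a,b)$ with
\begin{equation*}
D_{ab}\ge D/2,\qquad \Delta_a-\Delta_b\ge\Omega/3 .
\end{equation*}
Define $v_a=0$, $v_b=-(\Delta_a-\Delta_b)/2$, and $v_k=-2\Omega$ for the other indices, and let $v'=v-\Delta$. Then
\begin{equation}\label{eq:gaps}
v_a-v_k\ge\Omega/6\quad(k\ne a),\qquad v'_b-v'_k\ge\Omega/6\quad(k\ne b).
\end{equation}
Lemma~\ref{lem:steer} provides $u_1\in\Y_{\ell_1}$ with $|q[u_1]-(v-q[y])|_\circ\le c$. Set $u=u_1+\tau_{\ell_1}p_{ab}$ and $\ell=\ell_1+\ell_0$. By \eqref{eq:add},
\begin{equation*}
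|q[y+\tau_su]-v|_\circ\le c\ell_0,\qquad|q[y'+\tau_su]-v'|_\circ\le c\ell_0 .
\end{equation*}
Consider the output $y+\tau_su$ at time $t=s+\ell$. By \eqref{eq:gaps} and Lemma~\ref{lem:steady}(iii), the energy $\V_a(t,\xth(t))$ exceeds all others by at least $\Omega/6-c\ell_0$, which is positive for large $K$. For $k\ne a$ the weights in \eqref{eq:opt} then satisfy $\alpha_k\le e^{-\theta(\Omega/6-c\ell_0)}$, and they vanish if $\theta=\infty$. If $K$ is large enough in terms of $\theta$, $\delta$, and the family, \eqref{eq:hull} yields $\|\xth(t)-\xh_a(t)\|\le\delta/5$. So $\xth[y+\tau_su](t)$ lies within $2\delta/5$ of $z_a[p_{ab}](\ell_0)$. In the same way $\xth[y'+\tau_su](t)$ lies within $2\delta/5$ of $z_b[p_{ab}](\ell_0)$. The claim follows from \eqref{eq:probe}.
\end{proof}

\subsection{Outputs that a small filter confuses}
The next lemma is the source of the number $d_*$. It exhibits $d_*$ directions in which a change of the output leaves a permanent trace in the energy differences.

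\begin{lemma}\label{lem:sphere}
Assume \textup{(A1)} and \textup{(A2)}. There exist $\eta>0$, $u_0\in\Y_1$, a sphere $\mathbb S$ centered at the origin of a $d_*$-dimensional space of functions with $u_0+\mathbb S\subset\Y_1$, and finitely many $\varphi_j\in\Y_2$ vanishing on $[0,1)$, such that
\begin{equation*}
\max_j\big|q[u_0+e+\varphi_j]-q[u_0-e+\varphi_j]\big|_\circ\ge2\eta\qquad\text{for all }e\in\mathbb S .
\end{equation*}
\end{lemma}

\begin{proof}
By the proof of Lemma~\ref{lem:steer} there are vectors $g(\xi_j,\zeta_j)$, $1\le j<N$, whose projections form a basis of $\one^\perp$. After a small perturbation the frequencies $\xi_j>0$ are distinct. Let $u_0(t)=\frac1{2N}\sum_j\re(\zeta_je^{i\xi_jt})$ on $[0,1)$ and $u_0=0$ afterwards.

Let $X_0$ be the span of the restrictions to $[0,1)$ of all $\M_\lambda\varphi$, where $\lambda\in\one^\perp$ and $\varphi\in\Y_2$ vanishes on $[0,1)$. Put $\mathbf F=\diag(F_1,\dots,F_N)$, and stack the $L_k$ and the $H_k$ into $\mathbf L,\mathbf H\in\R^{Nn,r}$. By (A2) and the Hautus test, $(\mathbf F,\mathbf L)$ and $(\mathbf F^\top,\mathbf H)$ are controllable. For $t<1$, formula \eqref{eq:M} gives
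\begin{equation*}
(\M_\lambda\varphi)(t)=-\mathbf L^\top e^{-\mathbf F^\top t}\diag(\lambda_1I,\dots,\lambda_NI)\int_1^2e^{\mathbf F^\top s}\mathbf H\varphi(s)\dd s .
\end{equation*}
The integrals span $\R^{Nn}$ by controllability of $(\mathbf F^\top,\mathbf H)$, and $\one^\perp$ contains a vector without zero entries. Hence $X_0=\{t\mapsto\mathbf L^\top e^{-\mathbf F^\top t}x: x\in\R^{Nn}\}$. By controllability of $(\mathbf F,\mathbf L)$ this space has dimension $Nn$.

Suppose that $\lambda\in\one^\perp$ and that the restriction of $\M_\lambda u_0$ to $[0,1)$ lies in $X_0$. The elements of $X_0$ and the last two terms in \eqref{eq:sin} are exponential polynomials without purely imaginary exponents. Comparing the coefficients of $e^{i\xi_jt}$ we find $G_\lambda(\xi_j)\zeta_j=0$. Thus $\lambda$ is orthogonal to all $g(\xi_j,\zeta_j)$, and so $\lambda=0$. It follows that
\begin{equation*}
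X=X_0+\big\{(\M_\lambda u_0)|_{[0,1)}:\lambda\in\one^\perp\big\}
\end{equation*}
has dimension $Nn+N-1=d_*$. We extend its elements by zero.

Choose finitely many $\varphi_j$, one of them zero, such that the restrictions of the functions $\M_\lambda(u_0+\varphi_j)$, $\lambda\in\one^\perp$, span $X$. Let $\mathbb S$ be an $L^2$-sphere in $X$ so small that its elements are bounded by $1/2$. For $e\in\mathbb S$ we have
\begin{equation*}
\lambda^\top\big(q[u_0+e+\varphi_j]-q[u_0-e+\varphi_j]\big)=4\langle e,\M_\lambda(u_0+\varphi_j)\rangle_{L^2}.
\end{equation*}
Since $e$ is not orthogonal to $X$, this is nonzero for some $j$ and some $\lambda\in\one^\perp$. The maximum in the statement is therefore a positive continuous function on the compact set $\mathbb S$.
\end{proof}

The Borsuk-Ulam theorem states that a continuous map from a sphere of dimension at least $d$ to $\R^d$ takes the same value at some pair of antipodal points \cite[Thm.~2.1.1]{Mat03}. We apply it repeatedly. The number $\eta$ may be tiny, but this only affects the number of repetitions.

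\begin{lemma}\label{lem:pump}
Assume \textup{(A1)} and \textup{(A2)}, and consider a filter with $d<d_*$ states. For all $s_0\ge0$, $y_0\in\Y_{s_0}$, and $K>0$ there are $s\ge s_0$ and $y,y'\in\Y_s$, both equal to $y_0$ on $[0,s_0)$, with
\begin{equation*}
w_s[y]=w_s[y'],\qquad|q[y]-q[y']|_\circ\ge K .
\end{equation*}
\end{lemma}

\begin{proof}
Let $y,y'\in\Y_s$ satisfy $w_s[y]=w_s[y']$ and put $\Delta=q[y]-q[y']$. We extend these outputs beyond $s$ such that the states agree again and $|\Delta|_\circ^2$ grows by at least $\eta^2$. Starting from $y=y'=y_0$, finitely many such steps prove the lemma.

Let $s'\ge s$. The sphere $\mathbb S$ has dimension $d_*-1\ge d$, so there is $e\in\mathbb S$ for which the two outputs $y+\tau_{s'}(u_0\pm e)$ lead to the same state at time $s'+1$. By \eqref{eq:state}, the two outputs $y'+\tau_{s'}(u_0\pm e)$ lead to this state as well. Choose $j$ such that
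\begin{equation*}
\Delta'=q[u_0+e+\varphi_j]-q[u_0-e+\varphi_j]
\end{equation*}
satisfies $|\Delta'|_\circ\ge2\eta$. Replacing $e$ by $-e$ changes the sign of $\Delta'$, so we can arrange that $|\Delta+\Delta'|_\circ^2\ge|\Delta|_\circ^2+4\eta^2$. Now set
\begin{equation*}
\tilde y=y+\tau_{s'}(u_0+e+\varphi_j),\qquad\tilde y'=y'+\tau_{s'}(u_0-e+\varphi_j).
\end{equation*}
These outputs belong to $\Y_{s'+2}$ and agree from time $s'+1$ on. Hence $w_{s'+2}[\tilde y]=w_{s'+2}[\tilde y']$. By \eqref{eq:add},
\begin{equation*}
|q[\tilde y]-q[\tilde y']|_\circ\ge\big(|\Delta|_\circ^2+4\eta^2\big)^{1/2}-ce^{-\nu(s'-s)} .
\end{equation*}
The right hand side does not depend on $e$ or $j$, and for large $s'$ it is at least $(|\Delta|_\circ^2+\eta^2)^{1/2}$.
\end{proof}

\subsection{The main result}
The preceding lemmas determine the best error for every $d\ge n$ up to the factor $4\sqrt\kappa$.

\begin{theorem}\label{thm:main}
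Assume \textup{(A1)} and \textup{(A2)}, and let $\theta\in(0,\infty]$. For every filter with fewer than $d_*=N(n+1)-1$ states there is an output $y\in\Y$ with
\begin{equation*}
\limsup_{t\to\infty}\big\|\widetilde x[y](t)-\xth[y](t)\big\|\ge\tfrac14D>0 .
\end{equation*}
Consequently $\frac14D\le\mathcal E_d^\theta\le\sqrt\kappa\,D$ for $n\le d<d_*$, whereas $\mathcal E_d^\theta=0$ for $d\ge d_*$.
\end{theorem}

\begin{proof}
Set $t_0=0$ and $y_0=0$, and suppose that $y_{j-1}\in\Y_{t_{j-1}}$ has been constructed. Take $K$ from Lemma~\ref{lem:separate} with $\delta=2/j$. Lemma~\ref{lem:pump} yields two extensions $y,y'\in\Y_s$ of $y_{j-1}$, for which Lemma~\ref{lem:separate} provides $u$ and $\ell$. Put $t_j=s+\ell\ge t_{j-1}+1$. By \eqref{eq:state}, the filter returns the same estimate for $y+\tau_su$ and $y'+\tau_su$ at time $t_j$. The two values of $\xth(t_j)$ are at least $D/2-2/j$ apart. Hence for one of these two outputs, which we call $y_j$, the error at time $t_j$ is at least $D/4-1/j$.

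Since $y_j=y_{j-1}$ on $[0,t_{j-1})$ and $t_j\to\infty$, there is $y\in\Y$ that agrees with $y_j$ on $[0,t_j)$ for all $j$. By causality it has the asserted property. The upper bounds are those of Proposition~\ref{prop:easy}.
\end{proof}

Digital implementations, and schemes that prune or exchange members of the bank, need not be continuous. For them we count the values of the state.

\begin{corollary}\label{cor:bits}
Assume \textup{(A1)} and let $\theta\in(0,\infty]$. Consider any recursive filter with
$\sup_{y\in\Y,\,t\ge0}\|\widetilde x[y](t)-\xth[y](t)\|\le\varepsilon<D/4$.
Then for all $t>0$ the map $w_t$ takes at least $c't^{N-1}$ values, where $c'>0$ depends only on $\theta$, $\varepsilon$, and the family. Storing the state thus requires $(N-1)\log_2t-O(1)$ bits.
\end{corollary}

\begin{proof}
Take $K$ from Lemma~\ref{lem:separate} with $0<\delta<D/2-2\varepsilon$. Outputs $y,y'\in\Y_t$ with $|q[y]-q[y']|_\circ\ge K$ must then lead to different states at time $t$. With $c$ from Lemma~\ref{lem:steer}, the ball of radius $t/c$ in $\one^\perp$ contains at least $c't^{N-1}$ points at mutual distance at least $K+2c$. That lemma turns them into the required outputs.
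\end{proof}

\begin{remark}\label{rem:A1}
Assumption (A1) cannot be omitted from Theorem~\ref{thm:main}. Let $n=m=r=1$, $A=0$, $B=C=R=\Gamma=1$, and $Q_1<\dots<Q_N$. Then $F_k=-L_k=-Q_k^{-1/2}$ and $H_k=1/(2Q_k)$, so (A2) holds. But the first model penalizes output errors most heavily, whence $\V_1\ge\V_k$ for all $k$ and $\xh^{\,\infty}=\xh_1$. Assumption (A1) also fails for the oscillator with uncertain damping in \cite[Sec.~6.2]{KS25b}, whose symbols are ordered by \eqref{eq:density}.
\end{remark}

\section{The upper bound on a finite horizon}

We now construct small filters, without assuming (A1) or (A2). They store the states of a chain of identical first order lags, known as a gamma memory \cite{dVP92}, and the correlations of these states with the output. The family enters only through the maps $h_t$. Recall that $\vartheta=\min\{\theta,1\}$.

\begin{theorem}\label{thm:upper}
There is $c$, depending only on $\mathcal K,B,C,x_0$, such that for every family in $\mathcal K$ and all $\theta\in[0,\infty]$, $\varepsilon\in(0,1)$, and $T>0$,
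\begin{equation*}
d_\theta(\varepsilon,T)\le c\log\frac{2+\vartheta T}{\varepsilon}.
\end{equation*}
For $\theta=0$ one filter with at most $c\log(2/\varepsilon)$ states has accuracy $\varepsilon$ for all $t\ge0$.
\end{theorem}

\begin{proof}
Let $S_k$ solve $F_k^\top S_k+S_kF_k=-I$. By compactness, $c^{-1}I\le S_k\le cI$. If $\mu$ is large in terms of $\mathcal K$, then $U_k=I+F_k/\mu$ satisfies $U_k^\top S_kU_k\le S_k-I/(2\mu)$. Hence $\|U_k^j\|\le ce^{-\nu j}$. With the probability densities $\psi_j(t)=\mu(\mu t)^je^{-\mu t}/j!$ on $[0,\infty)$ we have
\begin{equation}\label{eq:gamma}
e^{F_kt}=e^{-\mu t}e^{\mu tU_k}=\frac1\mu\sum_{j\ge0}\psi_j(t)U_k^j .
\end{equation}
For $M\ge1$ consider the system
\begin{equation*}
\dot a_j=\mu(a_{j-1}-a_j),\qquad\dot b_j=\psi_j(t)y,\qquad\dot Z_j=a_jy^\top\qquad(0\le j<M),\qquad\dot Y=yy^\top,
\end{equation*}
with $a_{-1}=y$ and zero initial values. It has $M(r^2+2r)+r^2$ states. Since $a_j=\psi_j*y$, we have $\|a_j\|,\|b_j\|\le1$ and $\|Z_j(t)\|\le t$. Inserting \eqref{eq:gamma} into \eqref{eq:zbq} gives, with sums over all $j\ge0$,
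\begin{equation*}
z_k=\frac1\mu\sum_jU_k^jL_ka_j,\quad
\beta_k=\frac1\mu\sum_j(U_k^\top)^jH_kb_j,\quad
q_k=\tr(Q_k^{-1}Y)-\frac2\mu\sum_j\tr(H_k^\top U_k^jL_kZ_j).
\end{equation*}
Keeping only the terms with $j<M$ changes $z_k$ and $\beta_k$ by at most $ce^{-\nu M}$, and $q_k$ by at most $cte^{-\nu M}$. By Lemma~\ref{lem:steady}(ii), the state therefore determines each $\xh_k(t)$ up to $ce^{-\nu M}$ and each $r_k(t)$ up to $c(1+t)e^{-\nu M}$.

Let $\widetilde x(t)$ minimize $\rho_\theta$ of the energies formed from these approximations and the exact matrices $P_k(t)$. The perturbation estimate of Lemma~\ref{lem:perturb} gives
\begin{equation*}
\|\widetilde x(t)-\xth(t)\|^2\le c(1+\vartheta t)e^{-\nu M}\qquad\text{for all }t\ge0 .
\end{equation*}
Both assertions follow by the choice of $M$.
\end{proof}

Evaluating $h_t$ in this construction still involves all $N$ models. The theorem reduces the memory, not the cost of the minimization.

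\section{Examples}

Both examples satisfy the assumptions of Section~\ref{sec:lower} by the following criterion.

\begin{lemma}\label{lem:criterion}
Assume \textup{(A2)}, and that $Q_k$ and $\tr(H_k^\top L_k)$ do not depend on $k$. Then \textup{(A1)} holds.
\end{lemma}

\begin{proof}
The even, integrable function $\tr(Q_k^{-1}-G_k(\xi))$ is the Fourier transform of $\tr(H_k^\top e^{F_k|t|}L_k)$. Its integral over $\R$ is therefore $2\pi\tr(H_k^\top L_k)$. Thus $\int_0^\infty\tr G_\lambda\dd\xi=0$ for $\lambda\in\one^\perp$. If $G_\lambda(\xi)\ge0$ for all $\xi>0$, then $G_\lambda$ vanishes, so $\sum_k\lambda_k\Phi_k(s)=-\sum_k\lambda_k\Phi_k(-s)^\top$ as rational functions. The right hand side has no pole in the left half plane. By (A2), each $\Phi_k$ has a pole there that it shares with no other. Hence $\lambda=0$.
\end{proof}

\subsection{Harmonic oscillator with uncertain spring constant}
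Consider
\begin{equation}\label{eq:osc}
A_k=\begin{bmatrix}0&1\\-\sigma_k&-\gamma\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}0&1\end{bmatrix},
\end{equation}
with known damping $\gamma\ge0$, known weights $\Gamma,R,Q$, and spring constants $0<\sigma_1<\dots<\sigma_N$.

\begin{proposition}\label{prop:osc}
Every family \eqref{eq:osc} satisfies \textup{(A1)} and \textup{(A2)}. In particular, for $\theta\in(0,\infty]$ we have $\mathcal E^\theta_{3N-1}=0$ and $\mathcal E^\theta_{3N-2}\ge D_{1N}/4>0$.
\end{proposition}

\begin{proof}
The models are controllable and observable, with transfer functions $s/(s^2+\gamma s+\sigma_k)$. Put $\bar\gamma=(\gamma^2+R/Q)^{1/2}$. From \eqref{eq:density} we obtain
\begin{equation*}
2\re\Phi_k(i\xi)=\frac1Q-G_k(\xi)=\frac R{Q^2}\,\frac{\xi^2}{(\sigma_k-\xi^2)^2+\bar\gamma^2\xi^2}.
\end{equation*}
A stable, strictly proper rational function is determined by its real part on the imaginary axis. Hence
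\begin{equation*}
\Phi_k(s)=\frac R{2\bar\gamma Q^2}\,\frac s{s^2+\bar\gamma s+\sigma_k}.
\end{equation*}
This function has degree two, so its realization $(F_k,L_k,H_k^\top)$ is minimal and the denominator is the characteristic polynomial of $F_k$. Two denominators differ by a nonzero constant and have no common root. This proves (A2). Since $H_k^\top L_k=\lim_{s\to\infty}s\Phi_k(s)=R/(2\bar\gamma Q^2)$, Lemma~\ref{lem:criterion} gives (A1).
\end{proof}

The threshold $D_{1N}/4$ involves only the two extreme models. It does not decrease when the interval $[\sigma_1,\sigma_N]$ is sampled more finely. For $N=100$, the sample size used in \cite{KS25b}, an asymptotic error below this threshold requires all $299$ states, however small $\theta>0$ is. For $\theta=0$, Theorem~\ref{thm:upper} achieves the same accuracy with a number of states that is independent of $N$.

\subsection{Rotation with uncertain frequency}
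We identify $\R^2$ with $\mathbb C$ and consider, for even $N$,
\begin{equation}\label{eq:rot}
A_kx=i\omega_kx,\qquad\omega_k=2\pi k/N,\qquad B=C=\Gamma=R=Q=I,\qquad x_0=0 .
\end{equation}
As $\mathcal K$ we take the models with $\omega\in[0,2\pi]$, so all constants in this subsection are absolute. We have $\Pi_k\equiv I$, $F_k=-1+i\omega_k$, $L_k=I$, and $H_k=I/2$. By Lemma~\ref{lem:criterion}, Theorem~\ref{thm:main} applies with $\kappa=1$. Moreover $\xh_k=z_k$, $|z_k|\le1$, $\xth=\sum_k\alpha_kz_k$, and
\begin{equation*}
q_k[y]=\|y\|_{L^2}^2-J_{\omega_k}[y],\qquad
J_\omega[y]=\re\iint_{s<t}\overline{y(t)}\,e^{(-1+i\omega)(t-s)}y(s)\dd s\dd t .
\end{equation*}
We use this family to show that the logarithm of the horizon in Theorem~\ref{thm:upper} is necessary. The first step is a quantitative substitute for Lemma~\ref{lem:steer}. For $a\in\mathbb C^M$ let $p_a(\omega)=\re\sum_{l=1}^Ma_le^{il\omega}$.

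\begin{lemma}\label{lem:trig}
There is $c_1$ with the following property. For every integer $M\ge1$ and every $K\ge1$ there are a map $a\mapsto y_a$ from the closed unit ball of $\mathbb C^M$ to $\Y_\ell$, $\ell=Ke^{c_1M}$, continuous for the uniform norm, and real numbers $m_a$, such that
\begin{equation*}
\big|J_\omega[y_a]-m_a-Kp_a(\omega)\big|\le\frac K{60M^3}\qquad\text{for all }\omega\in[0,2\pi].
\end{equation*}
\end{lemma}

\begin{proof}
Let $\ell_0=c_0M$ with a large integer $c_0$, and put $h=e^{-\ell_0}$, $n_0=\lceil Ke^Mh^{-2}\rceil$, and $b_l=Ke^la_l/(n_0h^2)$. Then $|b_l|\le1$. For $1\le l\le M$ consider the pair of pulses that equals $b_l$ on $[0,h)$, equals $1$ on $[l,l+h)$, and vanishes elsewhere. Uniformly in $\omega\in[0,2\pi]$, its value of $J_\omega$ is
\begin{equation*}
\tfrac12(1+|b_l|^2)h^2+h^2\re\big(b_le^{(-1+i\omega)l}\big)+O(h^3).
\end{equation*}
We form $y_a$ by placing $n_0$ copies of each of these $M$ pairs at the left ends of $n_0M$ consecutive intervals of length $2\ell_0$. All pulses start at distinct integers, and those of different pairs start at least $\ell_0$ apart. Their interactions therefore contribute $O(n_0Mh^2e^{-\ell_0})=O(n_0Mh^3)$.

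In total, $J_\omega[y_a]=m_a+Kp_a(\omega)+O(n_0Mh^3)$ with $m_a$ independent of $\omega$. Since $n_0Mh^3\le2KMe^{M-\ell_0}$, the asserted bound holds for all $M$ if $c_0$ is large. The duration is $2\ell_0n_0M\le4K\ell_0Me^{M+2\ell_0}\le Ke^{c_1M}$.
\end{proof}

\begin{theorem}\label{thm:log}
There is an absolute constant $c$ such that for the family \eqref{eq:rot}, all even $N$, all $\theta\in[0,\infty]$, and all $T\ge1$,
\begin{equation*}
c^{-1}\min\{N,\log(2+\vartheta T)\}\le d_\theta\big(\tfrac1{50},T\big)\le c\min\{N,\log(2+\vartheta T)\}.
\end{equation*}
\end{theorem}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:easy} and Theorem~\ref{thm:upper}. For $y\equiv1$ we have $\re z_k(1/6)\ge\frac12(1-e^{-1/6})>1/50$ for all $k$, and $y\equiv-1$ gives the opposite sign. Hence at least one state is needed, which settles the case $\theta=0$. It remains to find $c_2$ such that for $\theta>0$ no filter with $d\ge1$ states has accuracy $1/50$ on $[0,T]$ if
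\begin{equation}\label{eq:regime}
N>2d+4\qquad\text{and}\qquad\vartheta T\ge e^{c_2d}.
\end{equation}

\emph{Two outputs with the same state.} Let $M=d+2$ and $K=c_3M/\vartheta$, where $c_3\ge1$ is chosen below. The unit vectors $a\in\mathbb C^M$ with $a_l=0$ for even $l$ form a sphere of dimension at least $d$. By the Borsuk-Ulam theorem there is such an $a$ with $w_\ell[y_a]=w_\ell[y_{-a}]$, in the notation of Lemma~\ref{lem:trig}. The polynomial $p=p_a$ satisfies $p(\omega+\pi)=-p(\omega)$ and $|p'|\le M^{3/2}$. As $N>2M$, the mean of $p^2$ over the grid $\{\omega_k\}$ is $1/2$. Modulo $2\pi$ the grid is invariant under the shift by $\pi$. A grid point $\omega_*$ at which $p$ is smallest therefore satisfies $p(\omega_*)\le-1/\sqrt2$.

\emph{The common continuation.} After $y_{\pm a}$ we append the output that Lemma~\ref{lem:trig} assigns to the polynomial $-\cos2(\omega-\omega_*)$, with $5M^3K$ in place of $K$. It is followed by a pause of length $10$ and a pulse of height $1$ and length $1/6$. Call the resulting outputs $y^\pm$, and let $t$ be the time $13/12$ after the start of this last pulse. The filter returns the same estimate for $y^+$ and $y^-$ at time $t$. Set
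\begin{equation*}
\Psi_\pm(\omega)=\pm p(\omega)+10M^3\sin^2(\omega-\omega_*).
\end{equation*}
By Lemma~\ref{lem:trig}, \eqref{eq:add}, and Lemma~\ref{lem:steady}(iii) there are numbers $m^\pm$ such that for the output $y^\pm$ and all $k$,
\begin{equation}\label{eq:profile}
\big|\V_k(t,\xth(t))-m^\pm+K\Psi_\pm(\omega_k)\big|\le\tfrac K{60}+\tfrac K{12}+c=\tfrac K{10}+c .
\end{equation}

\emph{Concentration of the weights.} Consider $y^+$, measure distances modulo $2\pi$, and put $\delta=\frac12M^{-3/2}$. Call $k$ \emph{far} if $\omega_k$ has distance more than $1/2$ from $\omega_*$, and \emph{near} if this distance is at most $\delta/5$. Let $k$ be far. If $\omega_k$ is within $\delta$ of $\omega_*+\pi$, then $p(\omega_k)\ge-p(\omega_*)-\frac12\ge p(\omega_*)+0.9$. Otherwise $10M^3\sin^2(\omega_k-\omega_*)\ge10M^3(2\delta/\pi)^2>1$. In both cases $\Psi_+(\omega_k)\ge p(\omega_*)+0.9$. For near $j$ we have $\Psi_+(\omega_j)\le p(\omega_*)+0.2$.

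By \eqref{eq:profile}, every near energy thus exceeds every far energy by at least $K/2-c$, which is positive for large $c_3$. There are at least $N\delta/(10\pi)$ near indices. The total weight of the far indices is therefore zero if $\theta=\infty$, and otherwise at most
\begin{equation*}
20\pi M^{3/2}e^{-\theta(K/2-c)}\le20\pi M^{3/2}e^{c-c_3M/2}.
\end{equation*}
We fix $c_3$ such that this is at most $1/200$ for all $M$.

\emph{The error.} The value $z_k(t)$ lies within $e^{-10}$ of $\int_{11/12}^{13/12}e^{(-1+i\omega_k)s}\dd s$. If $k$ is not far, then on this interval $\omega_ks-\omega_*$ has distance at most $1/2+\pi/6<\pi/3$ from $2\pi\mathbb Z$. Hence $\re(e^{-i\omega_*}z_k(t))\ge\frac1{12e}-e^{-10}>0.03$, and
\begin{equation*}
\re\big(e^{-i\omega_*}\xth[y^+](t)\big)\ge0.03\cdot0.995-0.005>\tfrac1{50}.
\end{equation*}
Since $\Psi_-(\omega)=\Psi_+(\omega+\pi)$, the same argument applies to $y^-$ with $\omega_*+\pi$ in place of $\omega_*$. It gives $\re(e^{-i\omega_*}\xth[y^-](t))<-1/50$. So the error at time $t$ exceeds $1/50$ for one of the two outputs. Finally $t\le(1+5M^3)Ke^{c_1M}+12\le e^{c_2d}/\vartheta$ for a suitable $c_2$, and then $t\le T$ by \eqref{eq:regime}.
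\end{proof}

\section{Conclusion}
Under (A1) and (A2), following a risk averse estimator for all time and all bounded outputs, with an error below a quarter of the diameter of the bank, takes the full number of states. On finite horizons a logarithmic number suffices, and this order is attained. The lower bounds concern worst case outputs and the deviation from $\xth$. They do not address typical outputs of a stochastic model or the distance to the true state. We leave open the best constant in Theorem~\ref{thm:main} and the number of states needed by families in which some models dominate others.

\appendix
\section{Technical proofs}

\subsection{The steady state representation}\label{app:steady}
The formulas \eqref{eq:partition} below are a form of Lainiotis' partitioning \cite{Lai76}. We verify them directly.

\begin{proof}[Proof of Lemma~\ref{lem:steady}]
We omit the index $k$, except in $r_k$, and write $S=C^\top Q^{-1}C$. Since $F$ is stable, the implicit function theorem shows that $\bar\Pi$ depends continuously on the model. So do $L$, $F$, $W$, and $H$. Compactness of $\mathcal K$ gives uniform bounds for them and $\|e^{Ft}\|\le ce^{-\nu t}$.

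Let $W(t)=\int_0^te^{F^\top s}Se^{Fs}\dd s$, so that $W(\infty)=W$. For $\bar P=\bar\Pi^{-1}$ the algebraic Riccati equation reads
\begin{equation*}
F^\top\bar P+\bar PF+S+\bar PBRB^\top\bar P=0 .
\end{equation*}
Comparison with \eqref{eq:lyap} gives $W(t)\le W\le\bar P$, and hence $W(t)^{1/2}\bar\Pi W(t)^{1/2}\le I$. Choose $\gamma\in(0,1]$ with $\Gamma\ge\gamma\bar\Pi$. Then $I+W(t)^{1/2}(\Gamma-\bar\Pi)W(t)^{1/2}\ge\gamma I$. This matrix has the same determinant as $I+(\Gamma-\bar\Pi)W(t)$, so
\begin{equation*}
\Lambda(t)=\big(I+(\Gamma-\bar\Pi)W(t)\big)^{-1}(\Gamma-\bar\Pi)
\end{equation*}
is well defined for $t\in[0,\infty]$. It is symmetric, satisfies $\dot\Lambda=-\Lambda e^{F^\top t}Se^{Ft}\Lambda$, and is bounded because it is continuous on the compact set $[0,\infty]\times\mathcal K$.

Put $\bar z=e^{Ft}x_0+z$, $\iota=y-C\bar z$, and $b(t)=\int_0^te^{F^\top s}C^\top Q^{-1}\iota\dd s$. We claim that
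\begin{equation}\label{eq:partition}
\Pi=\bar\Pi+e^{Ft}\Lambda e^{F^\top t},\qquad
\xh=\bar z+e^{Ft}\Lambda b,\qquad
r_k=\int_0^t\|\iota\|_{Q^{-1}}^2\dd s-b^\top\Lambda b .
\end{equation}
Indeed, $X=e^{Ft}\Lambda e^{F^\top t}$ and $\chi=e^{Ft}\Lambda b$ satisfy $X(0)=\Gamma-\bar\Pi$, $\chi(0)=0$, and
\begin{equation*}
\dot X=FX+XF^\top-XSX,\qquad\dot\chi=F\chi+XC^\top Q^{-1}(\iota-C\chi).
\end{equation*}
By \eqref{eq:KF} these are the equations for $\Pi-\bar\Pi$ and $\xh-\bar z$. The third identity follows from $\frac{\mathrm d}{\mathrm dt}(b^\top\Lambda b)=\|\iota\|_{Q^{-1}}^2-\|\iota-C\chi\|_{Q^{-1}}^2$.

By \eqref{eq:partition}, $\Pi$ extends to a continuous function on $[0,\infty]\times\mathcal K$ with $\Pi(\infty)=\bar\Pi$. Its values are positive definite, and (i) follows. Differentiating $e^{F^\top t}W\bar z$ and $\bar z^\top W\bar z$ with the help of \eqref{eq:lyap} and $\dot{\bar z}=F\bar z+Ly$, we find
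\begin{equation*}
b=\beta+e^{F^\top t}W\bar z-Wx_0,\qquad
\int_0^t\|\iota\|_{Q^{-1}}^2\dd s=q-2x_0^\top\beta-\bar z^\top W\bar z+x_0^\top Wx_0 .
\end{equation*}
Together with \eqref{eq:partition} this proves (ii). For $y\in\Y$ the functions $z$, $\beta$, and $b$ are bounded by $c$. Hence $\|\xh-z\|\le ce^{-\nu t}$ and $|r_k-q|\le c$. By \eqref{eq:hull} with $x=0$, the estimator $\xth$ is bounded by $c$ as well, and (iii) follows.
\end{proof}

To verify \eqref{eq:density}, let $Z=(i\xi I-F)^{-1}$, $Z_A=(i\xi I-A)^{-1}$, and $\Theta=I-CZL$. Equation \eqref{eq:lyap} gives $Z^*SZ=WZ+Z^*W$, and hence $G(\xi)=\Theta^*Q^{-1}\Theta$. The algebraic Riccati equation gives
\begin{equation*}
Z_A\bar\Pi+\bar\Pi Z_A^*+Z_ALQL^\top Z_A^*=Z_ABRB^\top Z_A^* .
\end{equation*}
Since $\Theta^{-1}=I+CZ_AL$ and $LQ=\bar\Pi C^\top$, we obtain $\Theta^{-1}Q(\Theta^*)^{-1}=Q+CZ_ABRB^\top Z_A^*C^\top$, which is \eqref{eq:density}.

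\subsection{Perturbation of the minimizer}

\begin{lemma}\label{lem:perturb}
Let $\Lambda\ge1$ and $\theta\in[0,\infty]$. For $1\le k\le N$ let $P_k$ be symmetric with $\Lambda^{-1}I\le P_k\le\Lambda I$, and let $\|x_k\|,\|\tilde x_k\|\le\Lambda$, $\|x_k-\tilde x_k\|\le\delta_1$, and $|r_k-\tilde r_k|\le\delta_2$. Let $x_*$ and $\tilde x_*$ minimize
\begin{equation*}
f(x)=\rho_\theta\big((\|x-x_k\|_{P_k}^2+r_k)_k\big)\qquad\text{and}\qquad\tilde f(x)=\rho_\theta\big((\|x-\tilde x_k\|_{P_k}^2+\tilde r_k)_k\big).
\end{equation*}
Then $\|x_*-\tilde x_*\|^2\le c(\delta_1+\vartheta\delta_2)$, where $c$ depends only on $\Lambda$.
\end{lemma}

\begin{proof}
As in \eqref{eq:hull}, both minimizers lie in the ball of radius $\Lambda^2$ around the origin. On this ball corresponding energies differ by at most $\delta=c\delta_1+\delta_2$. The function $\rho_\theta$ is convex and monotone, and it commutes with the addition of constants. Therefore $|f-\tilde f|\le\delta$ on the ball, and $f-\Lambda^{-1}\|\cdot\|^2$ is convex. It follows that
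\begin{equation*}
\Lambda^{-1}\|x_*-\tilde x_*\|^2\le f(\tilde x_*)-f(x_*)\le2\delta,
\end{equation*}
which is the claim for $\theta\ge1$.

For $\theta<1$ we compare gradients. We have $\nabla f(x)=2\sum_k\alpha_kP_k(x-x_k)$, where $\alpha_k=e^{\theta v_k}/\sum_je^{\theta v_j}$ and $v$ is the vector of energies at $x$. The derivative of $\alpha_k$ in a direction $v'$ is $\theta\alpha_k(v_k'-\sum_j\alpha_jv_j')$. Hence the weights for $f$ and $\tilde f$ at $\tilde x_*$ differ by at most $2\theta\delta$ in the $\ell^1$-norm, and
\begin{equation*}
2\Lambda^{-1}\|x_*-\tilde x_*\|\le\|\nabla f(\tilde x_*)\|=\|\nabla f(\tilde x_*)-\nabla\tilde f(\tilde x_*)\|\le c(\delta_1+\theta\delta_2).
\end{equation*}
Multiplying by $\|x_*-\tilde x_*\|\le2\Lambda^2$ completes the proof.
\end{proof}

\end{document}
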